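# Heterogeneous ensembles and the price of matrix predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distribution-free bounds for heterogeneous ensembles charge each base learner the square root of the dimension of its class. We ask whether every class of small Rademacher width can be written as an ensemble at a comparable charge. The base classes may be designed freely, from VC classes, balls of bounded kernels and their randomised versions, but must be fixed before the data distribution.

The answer is negative, and the gap can be exponential. Linear predictors of unit trace norm, acting on $d\times d$ matrices of unit operator norm, have Rademacher width $O(\sqrt{\log d/n})$, while their best ensemble representation has complexity $\Theta(d^{1/4}/\sqrt n)$. For data in the Schatten $q$-ball, $2<q<\infty$, the width has a dimension-free bound and the best ensemble complexity is $\Theta_q(d^{1/4-1/(2q)}/\sqrt n)$. A heterogeneous ensemble built from random projections attains this order, and no single base class does. For every unitarily invariant norm we determine the best complexity within a factor $O(\log^{5/2}d)$.

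**Keywords** Heterogeneous ensembles · Boosting · Random projection · Trace norm · Gaussian interpolation

## 1 Introduction

Let $\mathcal H_1,\dots,\mathcal H_m$ be classes of bounded functions, and consider a convex combination $f=\sum_t\alpha_th_t$ with $h_t\in\mathcal H_{j_t}$. Reeve, Kabán and Bootkrajang (2024), extending Cortes et al. (2014), control the generalisation gap of $f$ by an element-wise complexity. In distribution-free form, and up to constants and confidence terms, their bound for $n$ examples is

$$\sum_t\alpha_t\,\mathfrak R_n^*(\mathcal H_{j_t})+\sqrt{\frac{\log(em)}n},\tag{1}$$

where $\mathfrak R_n^*$ is the worst-case Rademacher width. For a binary class of VC dimension $v\le n$, this width is of order $\sqrt{v/n}$.

Our subject is the converse. Suppose that a class $\mathcal F$ has small Rademacher width. Can one design base classes so that every member of $\mathcal F$ is an ensemble for which (1) is comparably small?

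There are reasons to expect so. In a fixed Euclidean space, a set of Gaussian width $w$ that contains the origin lies in the closed convex hull of a sequence whose $j$-th vector has norm $O(w/\sqrt{\log(j+1)})$ (Talagrand 2021). We shall also see that the converse holds, up to logarithms, for linear prediction under every symmetric vector norm.

It fails for matrix norms. We define a quantity $\kappa(\mathcal F)$ such that $\kappa(\mathcal F)/\sqrt n$ is the best bound of the form (1), over all ways of writing $\mathcal F$ as scaled ensembles of classes of finite dimension. For linear predictors on the Schatten $q$-ball of $d\times d$ matrices, $2<q\le\infty$,

$$\sqrt n\,\mathfrak R_n^*(\mathcal F)\le C\sqrt{\min\{q,\log(ed)\}},\qquad\text{whereas}\qquad\kappa(\mathcal F)\asymp_q d^{\frac14-\frac1{2q}}.\tag{2}$$

The first estimate is classical (see Kakade et al. 2012). We prove the second.

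### 1.1 Related work

The convex hull of one VC class has entropy $O(\epsilon^{-\alpha})$ for some $\alpha<2$, which limits what homogeneous ensembles can express (Dudley 1987). This obstruction disappears when base classes of growing dimension are mixed. Ben-David et al. (2002) studied the opposite question to ours, and showed that most VC classes have no large-margin kernel representation.

Alon et al. (2021) constructed learnable partial classes that no total VC class extends. Bourneuf et al. (2026) proved that large-margin halfspaces have no extension of VC dimension bounded independently of the ambient dimension. These results concern a single extending classifier. Ensembles are much stronger: halfspaces with constant margin in $\mathbb R^d$ are votes over a class of VC dimension $O(\log d)$.

For finite base classes, our question is one of one-way communication. Estimating the expectation of a bounded observable in a $d$-dimensional quantum state takes $\Theta(\sqrt d)$ classical bits (Raz 1999; Gavinsky et al. 2008; Gosset and Smolin 2019). This is the closest earlier result, and it predicts the exponent $1/4$ at $q=\infty$.

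That lower bound does not cover VC classes, since even thresholds have unbounded one-way complexity. VC dimension controls communication under product distributions (Kremer et al. 1999). The extension to dependent inputs loses a factor of their mutual information (Jain and Zhang 2009), which is at least of order $d$ in the relevant instances.

### 1.2 Contributions

- We bound the correlation of an arbitrary base class with a Gaussian signal hidden in a random subspace (Theorem 1).
- For every sequence of base classes, we find a distribution that a rank-one predictor separates with constant margin, and on which every ensemble of cost $o(d^{1/4})$ has margin error close to $1/2$ (Theorem 2).
- We determine $\kappa$ within a polylogarithmic factor for every unitarily invariant norm, and within a factor depending only on $q$ for the Schatten norms in (2) (Theorem 3).
- We show that for $2<q<\infty$ every homogeneous ensemble is polynomially worse than the best heterogeneous one (Corollary 2).

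## 2 Theory

Throughout, $c$ and $C$ are positive absolute constants whose values may change. We write $|\cdot|$ for the Euclidean norm, $[u]_b$ for the truncation of $u$ to $[-b,b]$, and $[u]:=[u]_1$. Covering numbers $N$ allow arbitrary centres. All functions, selections and suprema are assumed measurable. We use Dudley's bound, Sudakov's inequality and Gaussian concentration in their standard forms (Vershynin 2018).

**Definition 1** *(Base class)* Let $k\ge1$. A class $\mathcal H$ of functions $\mathcal X\to[-1,1]$ is *$k$-parametric* if

$$\log N(\mathcal H,L_2(Q),\epsilon)\le k\log(e/\epsilon)$$

for all probability measures $Q$ and all $\epsilon\in(0,1]$. It is a *base class of dimension $k$* if there are $k$-parametric classes $\mathcal H_\omega$, indexed by a random seed $\omega$, such that every $h\in\mathcal H$ has the form $h=\mathbb E_\omega h_\omega$ with $h_\omega\in\mathcal H_\omega$. The law of the seed does not depend on $h$.

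**Example 1** A class with at most $e^k$ members is $k$-parametric. A class of VC dimension or pseudo-dimension $v$ is $C(v+1)$-parametric (van der Vaart and Wellner 1996, Theorem 2.6.7). Seeds allow such classes to be composed with a random feature map, as in the infinite ensembles of Cannings and Samworth (2017).

**Example 2** *(Kernels)* Let $\Psi$ map $\mathcal X$ into the unit ball of a separable Hilbert space. Krivine's rounding (Alon and Naor 2006) gives random signs with $\langle u,v\rangle=K_0\,\mathbb E\,a_\omega(u)b_\omega(v)$ for all $u,v$ in the unit ball, where $K_0<2$. Hence $\{\langle u,\Psi(\cdot)\rangle/2:|u|\le1\}$ is a base class of dimension $1$. Mixtures of trees and kernels, such as those of Parnell et al. (2020), are therefore covered.

**Definition 2** *(Cost and ensemble complexity)* A *base sequence* $\mathbb H=(\mathcal H_j)_{j\ge1}$ is a finite or countable sequence of base classes, of dimensions $k_j$. Put $\theta_j:=\sqrt{k_j+\log j}$. The *cost* of a function and the *ensemble complexity* of a class are

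$$\|f\|_{\mathbb H}:=\inf\Big\{\sum_t|a_t|\theta_{j_t}:f=\sum_ta_th_t,\ h_t\in\mathcal H_{j_t}\Big\},\qquad\kappa(\mathcal F):=\inf_{\mathbb H}\sup_{f\in\mathcal F}\|f\|_{\mathbb H}.$$

The sums are finite and the coefficients are real.

The term $\log j$ replaces $\log m$ in (1), and is never larger. Note that $\|f\|_\infty\le\|f\|_{\mathbb H}$. In this notation, the argument of Reeve et al. (2024, Lemmas 1 and 4) gives the following bound.

**Lemma 1** *For every class $\mathcal F$ and every $n$, we have $\sqrt n\,\mathfrak R_n^*(\mathcal F)\le C\kappa(\mathcal F)$.*

*Proof* Fix a sample and a base sequence. Let $Z_j:=n^{-1/2}\sup_{h\in\mathcal H_j}|\sum_i\varepsilon_ih(x_i)|$, with independent random signs $\varepsilon_i$. Dudley's bound and Jensen's inequality over the seed give $\mathbb EZ_j\le C\sqrt{k_j}$. By McDiarmid's inequality,

$$\mathbb P\big(Z_j>(C+t)\theta_j\big)\le e^{-t^2\theta_j^2/2}\le(ej)^{-t^2/2}.$$

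Summing over $j$ for $t\ge2$ and integrating gives $\mathbb E\sup_jZ_j/\theta_j\le C$. □

### 2.1 Base learners and hidden Gaussian signals

Let $\Pi$ be a random orthogonal projection on a Euclidean space. Let $G,G'$ be standard Gaussian vectors and $Y$ a uniform sign, with all four objects independent. Define

$$\xi:=\Pi G,\qquad w:=(\Pi,\xi),\qquad Z:=\tfrac12YG+\tfrac{\sqrt3}2G'.\tag{3}$$

Each value of $w$ specifies a classification problem, namely the conditional law of $(Z,Y)$. Put

$$M(p):=\sup_{|a|\le1}\|\langle a,\xi\rangle\|_{L_p}.$$

**Theorem 1** *(Edge of a base class) Every base class $\mathcal H$ of dimension $k$ satisfies*

$$\mathbb E\sup_{h\in\mathcal H}\big|\mathbb E[Yh(Z)\mid w]\big|\le C\sum_{l\ge1}2^{-l}M(4kl).$$

In our application the conditional laws of $Z$ are almost singular to its marginal law, so one cover of $\mathcal H$ is of little use. Instead we introduce the signal gradually and take a new cover at each instant.

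*Proof* By Jensen's inequality over the seed, we may assume that $\mathcal H$ is $k$-parametric. Let $\mu_{w,t}$ be the Gaussian law with mean $t\xi$ and covariance $I-t^2\Pi$. Given $w$ and $Y$, the law of $Z$ is $\mu_{w,Y/2}$. Since $(\Pi,-\xi)$ and $(\Pi,\xi)$ have the same law, the left-hand side is at most

$$\mathbb E\sup_h|\mu_{w,1/2}(h)-\mu_{w,0}(h)|\le\int_0^{1/2}\mathbb E\sup_h|\partial_t\mu_{w,t}(h)|\,dt.\tag{4}$$

Fix $t\in(0,1/2)$. Take standard Gaussian vectors $G_0,G_1,G_2$, independent of each other and of $\Pi$, and realise

$$Z_t:=\sqrt t\,G_0+\sqrt{1-t}\,G_1,\qquad G=\sqrt t\,G_0+\sqrt{1-t}\,G_2.$$

Given $w$, the law of $Z_t$ is $\mu_{w,t}$.

Condition on $\Pi$ and use an orthonormal basis adapted to its range. Only the coordinates in the range have a density that depends on $t$. In such a coordinate, with values $z$ of $Z_t$ and $g$ of $G$, the derivative of the log-density is

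$$\frac t{1-t^2}+\frac{(z-tg)(g-tz)}{(1-t^2)^2}.\tag{5}$$

Given $(z,g)$, the corresponding coordinates of $G_1$ and $G_2$ have means

$$\sqrt{1-t}\,\frac{z-tg}{1-t^2}\qquad\text{and}\qquad\sqrt{1-t}\,\frac{g-tz}{1-t^2},$$

and covariance $t(1-t)/(1-t^2)$. So (5) is the conditional mean of their product, divided by $1-t$. Summing over the coordinates and then integrating out $G_1$, we obtain

$$(1-t)\,\partial_t\mu_{w,t}(h)=\mathbb E\big[h(Z_t)\langle G_1,\Pi G_2\rangle\mid w\big]=\mathbb E\big[\langle a_h(G_0),\Pi G_2\rangle\mid w\big],$$

where $a_h(g):=\mathbb E\big[h(\sqrt t\,g+\sqrt{1-t}\,G_1)\,G_1\big]$. Jensen's inequality now gives

$$\mathbb E\sup_h|\partial_t\mu_{w,t}(h)|\le2\,\mathbb E\sup_h|\langle a_h(G_0),\Pi G_2\rangle|.\tag{6}$$

The right-hand side no longer involves conditioning on $w$. There $\Pi G_2$ is independent of $G_0$ and has the law of $\xi$.

Fix $G_0=g$, and let $Q$ be the law of $\sqrt t\,g+\sqrt{1-t}\,G_1$. By Bessel's inequality, $h\mapsto a_h(g)$ is a linear contraction on $L_2(Q)$. Hence $T:=\{a_h(g):h\in\mathcal H\}$ lies in the unit ball, and for each $l\ge1$ it has a $2^{-l}$-net with at most $e^{2kl}$ points.

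Chain through these nets, starting from the origin. At level $l$ there are at most $e^{4kl}$ links, each of length at most $3\cdot2^{-l}$. The expected maximum modulus of at most $e^p$ random variables is at most $e$ times their largest $L_p$ norm. Therefore

$$\mathbb E\sup_{a\in T}|\langle a,\xi\rangle|\le3e\sum_{l\ge1}2^{-l}M(4kl).$$

Substituting into (6) and (4) completes the proof. □

### 2.2 Cost-restricted ensembles

Theorem 1 controls the mean margin of an ensemble. To control its margin error we also need to truncate it.

**Lemma 2** *Let $\mathbb H$ be a base sequence, let $\eta\in(0,1)$ and let $K\ge\eta$. There is a base class $\mathcal G$ of dimension $CK^2/\eta^3$ such that, whenever $\|f\|_{\mathbb H}<K$, some $g\in\mathcal G$ satisfies $\|g-[f]\|_\infty\le2\eta$.*

The proof is in the Appendix. It uses Maurey's sampling argument, as do Schapire et al. (1998) and Cortes et al. (2014), followed by Sudakov's inequality to avoid a logarithmic loss.

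## 3 Lower bounds for matrix predictors

Let $\|\cdot\|$ be a unitarily invariant norm on $\mathbb R^{d\times d}$, that is, a norm which depends only on the singular values $\sigma_1\ge\dots\ge\sigma_d$. Let $\|\cdot\|^\circ$ be its dual for the trace inner product. From now on,

$$\mathcal X:=\{X:\|X\|\le1\},\qquad\mathcal F:=\{X\mapsto\langle W,X\rangle:\|W\|^\circ\le1\}.$$

The Schatten norm $\|\cdot\|_{S_q}$ is the $\ell_q$ norm of the singular values. Thus $S_\infty$ is the operator norm, and its dual $S_1$ is the trace norm.

Let $\phi(r)$ be the norm of an orthogonal projection of rank $r$. This function is nondecreasing and subadditive, and

$$\sum_{i\le s}\sigma_i(X)\le\frac s{\phi(s)}\|X\|,\qquad\sum_{i\le s}\sigma_i(W)\le\phi(s)\|W\|^\circ.\tag{7}$$

For the first inequality, keep the top $s$ singular values and average over their permutations. For the second, test $W$ against a partial isometry of rank $s$. We abbreviate

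$$\lambda_{r,s}:=\frac{\phi(s)}{\phi(r)},\qquad\Gamma_{r,s}:=\min\big\{r^{1/4},\sqrt{r/s}\big\}.$$

**Theorem 2** *(A separable problem with no cheap ensemble) There are absolute constants $c_0>0$ and $r_0$ with the following property. Let $r_0\le r\le d$ and $1\le s\le r$. For every base sequence $\mathbb H$ on $\mathcal X$, there are a matrix $W$ of rank at most $s$ with $\|W\|^\circ\le1$, and a distribution $P$ on $\mathcal X\times\{-1,1\}$, such that*

1. *$Y\langle W,X\rangle\ge\lambda_{r,s}/36$ almost surely;*
2. *every $f$ with $\|f\|_{\mathbb H}<c_0\Gamma_{r,s}$ satisfies $\mathbb E_P\big(Y[f(X)]\big)\le1/20$, and hence $P(Yf(X)<1)\ge0.475$.*

The ensemble may be chosen with full knowledge of $P$, and may have any number of terms.

*Proof* Work in $\mathbb R^{r\times r}$, identified with the upper left block of $\mathbb R^{d\times d}$. Let $V$ be a uniformly random $r\times s$ matrix with orthonormal columns. Use (3) with $\Pi A:=AVV^\top$, so that $\xi=GVV^\top$.

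*The edge.* Let $\|A\|_{S_2}=1$. Given $V$, the variable $\langle A,\xi\rangle$ is a centred Gaussian with variance $\|AV\|_{S_2}^2$. This variance is a convex combination of variables $|V^\top b|^2$, with $b$ a fixed unit vector. These have a beta law, with moments

$$\mathbb E|V^\top b|^{2l}=\prod_{i=0}^{l-1}\frac{s+2i}{r+2i}\le\Big(\frac{s+2l}r\Big)^l.$$

Hence $M(p)\le C\sqrt{p(s+p)/r}$ for $p\ge1$. Define

$$X:=\frac Z{3\sqrt r\,\phi(r)}\,\mathbf 1\{\|Z\|_{S_\infty}\le3\sqrt r\},\qquad W:=\frac{\phi(s)\,\xi}{3s\sqrt r}\,\mathbf 1\{\|\xi\|_{S_\infty}\le3\sqrt r\}.$$

Then $X\in\mathcal X$, and $W$ has rank at most $s$. Von Neumann's trace inequality and (7) give $\|W\|^\circ\le1$. Composition with the map $Z\mapsto X$ does not increase the dimension of a base class. So for every base class $\mathcal G$ of dimension $k$ on $\mathcal X$, Theorem 1 gives

$$\mathbb E\,e_{\mathcal G}(w)\le C\sqrt{\frac{k(s+k)}r},\qquad\text{where }e_{\mathcal G}(w):=\sup_{g\in\mathcal G}\big|\mathbb E[Yg(X)\mid w]\big|.\tag{8}$$

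*The margin.* Put $\eta:=1/100$. Let $B$ be the event that $\|Z\|_{S_\infty}>3\sqrt r$, or $\|\xi\|_{S_\infty}>3\sqrt r$, or $Y\langle\xi,Z\rangle<rs/4$.

Both $Z$ and $G$ are standard Gaussian matrices, and $\|\xi\|_{S_\infty}\le\|G\|_{S_\infty}$. Thus each of the first two events has probability at most $e^{-r/2}$. Given $V$ and $Y$, the variable $Y\langle\xi,Z\rangle$ is a sum of $rs$ independent terms of mean $1/2$ and variance $5/4$. By Chebyshev's inequality,

$$\mathbb P(B)\le2e^{-r/2}+20/r\le\eta$$

when $r_0$ is large enough. Outside $B$ we have $Y\langle W,X\rangle\ge\lambda_{r,s}/36$.

*The distribution.* Put $K:=c_0\Gamma_{r,s}$. If $K<\eta$, take $\mathcal G:=\{0\}$. Otherwise take $\mathcal G$ from Lemma 2, with dimension $k\le Cc_0^2\min\{\sqrt r,r/s\}$. In either case $\mathcal G$ approximates $[f]$ within $2\eta$ whenever $\|f\|_{\mathbb H}<K$. By (8), $\mathbb E\,e_{\mathcal G}(w)\le\eta$ when $c_0$ is small enough.

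We may therefore fix $w$ with $e_{\mathcal G}(w)+2\,\mathbb P(B\mid w)\le3\eta$. This fixes $W$. Let $P$ be the law of $(X,Y)$ given $w$ and the complement of $B$, so that the first assertion holds. Removing $B$ changes the mean of a $[-1,1]$-valued variable by at most $2\,\mathbb P(B\mid w)$. Thus $\mathbb E_P(Y[f(X)])\le2\eta+3\eta=1/20$. □

For binary base classes, the conclusion can be stated directly in terms of (1).

**Corollary 1** *Let $\mathcal X$ be the operator norm ball, with $d\ge r_0$, and let $\mathcal H_1,\dots,\mathcal H_m$ be any classes of $\{-1,1\}$-valued functions. There is a distribution $P$, separated with margin $1/36$ by a rank-one matrix of trace norm at most $1$, with the following property. For every $n\le\sqrt d$, every $\rho>0$ and every convex combination $f=\sum_t\alpha_th_t$ with $h_t\in\mathcal H_{j_t}$,*

$$P(Yf(X)<\rho)+\frac1\rho\bigg(\sum_t\alpha_t\mathfrak R_n^*(\mathcal H_{j_t})+\sqrt{\frac{\log(em)}n}\bigg)\ge c.$$

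By the first estimate in (2), $O(\log d)$ examples suffice to learn any such distribution to constant accuracy.

*Proof* Let $v_j$ be the VC dimension of $\mathcal H_j$. Repeating the points of a shattered set shows that $\mathfrak R_n^*(\mathcal H_j)\ge c\min\{1,\sqrt{v_j/n}\}$. Apply Theorem 2, with $r=d$ and $s=1$, to the classes for which $v_j$ is finite.

Let $\delta$ be the second summand in the display. The terms with $v_{j_t}>n$ contribute at most $C\delta$ to $|f|/\rho$. The remaining part of $f/\rho$ has cost at most $C\delta\sqrt n\le C\delta d^{1/4}$. If $\delta$ is below a small constant, it follows that $\mathbb E_P(Y[f(X)/\rho])\le1/10$. The first summand is then at least $0.45$. □

## 4 Optimal heterogeneous ensembles

We now show that the obstruction in Theorem 2 and the Rademacher width together determine the ensemble complexity.

**Theorem 3** *(The price of matrix predictors) For a unitarily invariant norm on $\mathbb R^{d\times d}$, put*

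$$\Phi:=\max_{1\le r,s\le d}\frac{\phi(s)}{\phi(r)}\min\big\{r^{1/4},\sqrt{r/s}\big\}.$$

*Then*

$$c\,\Phi\le\kappa(\mathcal F)\le C\log^{5/2}(ed)\,\Phi.$$

*If the norm on the data is $S_q$, with $2<q\le\infty$, then*

$$c\,d^{\frac14-\frac1{2q}}\le\kappa(\mathcal F)\le C_q\,d^{\frac14-\frac1{2q}},$$

*where $C_q$ depends only on $q$. The upper bounds use only finite base classes.*

The finite classes are real-valued. Expanding their values in signed binary digits gives binary classes with the same order of cost and an arbitrarily small uniform error.

### 4.1 Bounded base learners from random projections

Random projections give unbiased estimates that are not uniformly small, and truncating them introduces bias. A heterogeneous ensemble can remove that bias at constant expense, by giving small weights to larger classes. The construction is in the spirit of multilevel Monte Carlo (Giles 2008).

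**Lemma 3** *Let $\mathcal F_0$ and $\mathcal D$ be finite classes of real functions, with $\log|\mathcal D|\le k$ and $k\ge1$. Suppose that each $f\in\mathcal F_0$ is the mean of a random $U\in\mathcal D$ with $\sup_x\|U(x)\|_{L_4}\le b$. Put $k_l:=8^{4l}k$.*

*Then there are classes $\mathcal K_0,\dots,\mathcal K_L$ of $[-1,1]$-valued functions and weights $a_l\ge0$ such that*

$$\log|\mathcal K_l|\le k_l,\qquad\mathcal F_0\subseteq\sum_la_l\operatorname{conv}(\mathcal K_l),\qquad\sum_la_l\sqrt{k_l}\le16\,b\sqrt k.$$

*Proof* Put $b_l:=(4\cdot8^{-3})^lb$ and $U_0:=U$. Given $U_l$, let $R_l:=U_l-[U_l]_{8b_l}$, and let $U_{l+1}$ be the average of $8^4$ independent copies of $R_l$. Then $U_l$ takes values in a set of at most $e^{k_l}$ functions that does not depend on $f$.

We claim that $\|U_l(x)\|_{L_4}\le b_l$ for all $x$. If this holds at level $l$, then pointwise

$$\mathbb E|R_l|\le8^{-3}b_l,\qquad\mathbb ER_l^2\le8^{-2}b_l^2,\qquad\mathbb ER_l^4\le b_l^4.$$

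Expanding the fourth moment of a centred average gives

$$\mathbb E(U_{l+1}-\mathbb ER_l)^4\le3\cdot8^{-8}(\mathbb ER_l^2)^2+16\cdot8^{-12}\,\mathbb ER_l^4\le19\cdot8^{-12}b_l^4.$$

Thus $\|U_{l+1}(x)\|_{L_4}\le(1+19^{1/4})8^{-3}b_l\le b_{l+1}$, which proves the claim.

Choose $L$ with $k_L\ge\log|\mathcal F_0|$. We have

$$f=\sum_{l<L}\mathbb E\big([U_l]_{8b_l}\big)+\mathbb EU_L.$$

For $l<L$, put $a_l:=8b_l$ and let $\mathcal K_l$ consist of the possible values of $[U_l]_{8b_l}/a_l$. Put $a_L:=b_L$ and let $\mathcal K_L$ consist of the functions $\mathbb EU_L/b_L$, one for each $f$. The last assertion follows from $b_l\sqrt{k_l}=2^{-l}b\sqrt k$. □

The unbiased estimates come from selecting the best of many random directions, as in Raz (1999) and Cannings and Samworth (2017). The sampling argument of Newman (1991) makes the set of directions finite.

**Lemma 4** *Let $\mathcal U$ be a nonempty finite set of unit vectors in $\mathbb R^D$, and let $k\ge1$. There is a set $\mathcal A\subset\mathbb R^D$ with*

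$$\log|\mathcal A|\le C\big(k+\log D+\log\log(3|\mathcal U|)\big)$$

*such that each $u\in\mathcal U$ is the mean of a random $\hat u\in\mathcal A$ satisfying $\|\langle\hat u-u,x\rangle\|_{L_4}\le C|x|/\sqrt k$ for all $x$.*

*Proof* Draw a list of $\lceil e^k\rceil$ independent standard Gaussian vectors, and let $g(u)$ be the one with the largest inner product with $u$. Put $\mu:=\mathbb E\langle g(u),u\rangle\ge c\sqrt k$ and $z(u):=g(u)-\mu u$.

The component of $g(u)$ orthogonal to $u$ is a standard Gaussian. By concentration of the Gaussian maximum, $z(u)$ is centred and satisfies $\|\langle z(u),x\rangle\|_{L_p}\le C\sqrt p\,|x|$ for all $p\ge2$.

Take $L$ independent lists, and put $p:=2+\log(2D^4|\mathcal U|)$. Consider a monomial of degree one or four in the coordinates of $z(u)$. By symmetrisation and Khintchine's inequality, its average over the lists differs from its mean by at most $Cp^{5/2}/\sqrt L$ in $L_p$. There are at most $e^p$ choices of $u$ and monomial. So for $L=\lceil CD^4p^5\rceil$ we can fix lists for which all these differences are at most $D^{-2}$.

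Now choose one of the fixed lists uniformly at random. For every $u\in\mathcal U$,

$$\|\mathbb Ez(u)\|_1\le1,\qquad\mathbb E\langle z(u),x\rangle^4\le C|x|^4+D^{-2}\|x\|_1^4\le C|x|^4.$$

Let $z'$ be an independent random vector with mean $\mathbb Ez(u)$, taking values among zero and the signed coordinate vectors. Then $\hat u:=(g(u)-z')/\mu$ has the required mean and moments. It ranges over a fixed set of at most $\lceil e^k\rceil L(2D+1)$ vectors. □

### 4.2 Proof of Theorem 3

*Lower bound.* We show that $\kappa(\mathcal F)\ge c\lambda_{r,s}\Gamma_{r,s}$ for all $r$ and $s$.

Suppose first that $s\le r$ and $r\ge r_0$. In Theorem 2, the function $f=36\langle W,\cdot\rangle/\lambda_{r,s}$ satisfies $Y[f(X)]=1$ almost surely. Its cost is therefore at least $c_0\Gamma_{r,s}$, as required. If $s\le r<r_0$, the claim follows from $\kappa(\mathcal F)\ge1$.

Suppose now that $s>r$. Take $n=\lfloor s/r\rfloor$ diagonal projections of rank $r$ with disjoint supports, each divided by $\phi(r)$. Since $s/2\le nr\le s$, this sample shows that

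$$\sqrt n\,\mathfrak R_n^*(\mathcal F)\ge\frac{\phi(nr)}{\sqrt n\,\phi(r)}\ge\tfrac12\lambda_{r,s}\sqrt{r/s}.\tag{9}$$

Lemma 1 gives the claim.

For $S_q$ we have $\phi(r)=r^{1/q}$. The choice $r=d$ and $s=\lceil\sqrt d\rceil$ gives the stated power of $d$.

*Upper bound.* Put $\ell:=\log(ed)$. Let $\mathcal W$ be a $1/2$-net of the dual unit ball in the dual norm, contained in that ball and of size at most $5^{d^2}$. The dual ball lies in $2\operatorname{conv}(\mathcal W)$, so it suffices to represent the members of $\mathcal W$.

Let $r$ and $s$ range over the powers of two up to $d$. Fix a measurable choice of singular value decomposition. Write $X=\sum_rX_r$, where $X_r$ retains the singular values with indices in $[r,2r)$, and write $W=\sum_sW_s$ likewise. Put $\bar X_r:=\phi(r)X_r$. By (7),

$$\|\bar X_r\|_{S_\infty}\le1,\quad\|\bar X_r\|_{S_2}\le\sqrt r,\quad\|W_s\|_{S_1}\le\phi(s),\quad\|W_s\|_{S_2}\le\phi(s)/\sqrt s.\tag{10}$$

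We represent each function $\langle W_s,X_r\rangle$ in two ways.

*(a) Through rank-one estimates.* Apply Lemma 4 with $k=\sqrt r$ to all left and right singular vectors of the members of $\mathcal W$. For a singular pair $(u,v)$, take independent estimates $\hat u=u+z$ and $\hat v=v+z'$. Conditioning on $z'$ and then using Minkowski's inequality over the rows of $\bar X_r$, we find

$$\|z^\top\bar X_rz'\|_{L_4}\le Ck^{-1/2}\,\big\||\bar X_rz'|\big\|_{L_4}\le Ck^{-1}\|\bar X_r\|_{S_2}\le C.$$

The other three terms in the expansion of $\hat u^\top\bar X_r\hat v$ also have $L_4$ norm at most $C$. This estimate is unbiased, and ranges over at most $e^{C(\sqrt r+\ell)}$ functions. Lemma 3 therefore represents the functions $X\mapsto u^\top\bar X_rv$ with

$$\sum_la_l\sqrt{k_l}\le C(r^{1/4}+\sqrt\ell).\tag{11}$$

*(b) Through estimates of the whole block.* Apply Lemma 4 in $\mathbb R^{d^2}$, with $k=\max\{1,r/s\}$, to the matrices $A=W_s/\|W_s\|_{S_2}$ for which $W_s\ne0$. We have $|\langle A,\bar X_r\rangle|\le\sqrt{\min\{r,s\}}$. The estimation error has $L_4$ norm at most $C\sqrt{r/k}=C\sqrt{\min\{r,s\}}$. Lemma 3 represents the functions $X\mapsto\langle A,\bar X_r\rangle$ with

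$$\sum_la_l\sqrt{k_l}\le C\big(\sqrt r+\sqrt{\ell\min\{r,s\}}\big).\tag{12}$$

*The base sequence.* We have used Lemma 3 at most $C\ell^2$ times, always with all $k_l\ge\ell$. Let $\mathcal H_j$ consist of the zero function and all the resulting classes with $2^{j-1}\le k_l<2^j$. Each use of the lemma contributes at most one class to $\mathcal H_j$. Hence $\log|\mathcal H_j|+\log j\le C2^j$, and (11) and (12) are bounds on cost, up to a constant.

Using (10) and the better of the two representations, we obtain

$$\big\|X\mapsto\langle W_s,X_r\rangle\big\|_{\mathbb H}\le C\lambda_{r,s}\Big(\Gamma_{r,s}+\sqrt\ell\,\min\{1,\sqrt{r/s}\}\Big).\tag{13}$$

Each of these $O(\ell^2)$ terms is at most $C\sqrt\ell\,\Phi$. This proves the general upper bound.

For $S_q$ with $2<q<\infty$, we have $\lambda_{r,s}\min\{1,\sqrt{r/s}\}\le1$. The second terms in (13) thus sum to $O(\ell^{5/2})$. For fixed $r$, the first terms increase geometrically up to $s=\sqrt r$ and decrease geometrically afterwards, with a peak of at most $Cr^{1/4-1/(2q)}$. Summing over $s$ and then over $r$ gives the result.

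For $q=\infty$, use (a) for every block. Since $\sum_s\|W_s\|_{S_1}\le1$, the total cost is at most $C\sum_r(r^{1/4}+\sqrt\ell)\le Cd^{1/4}$. □

### 4.3 Consequences for the choice of base classes

The construction above mixes classes of very different dimensions. For finite $q>2$ this cannot be avoided.

**Corollary 2** *(Heterogeneity is necessary) Let the norm on the data be $S_q$, with $2<q<\infty$. If $\mathbb H$ consists of a single base class, then*

$$\sup_{f\in\mathcal F}\|f\|_{\mathbb H}\ge c\,d^{\frac{q-2}{4q-4}},\qquad\text{whereas}\qquad\kappa(\mathcal F)\le C_q\,d^{\frac{q-2}{4q}}.$$

*Proof* Let the class have dimension $k$, and write the supremum as $\Lambda\sqrt k$, so that $\Lambda\ge1$. We may assume that $d\ge r_0$ and $k\le d$.

Use the variables from the proof of Theorem 2, with $r=d$ and $s=\lceil k\rceil$. They always satisfy $|\langle W,X\rangle|\le\lambda_{d,s}$. Since $\mathbb P(B)\le1/100$, it follows that $\mathbb E\,Y\langle W,X\rangle\ge\lambda_{d,s}/60$. By (8), the same expectation is at most $C\Lambda k/\sqrt d$. Hence

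$$\Lambda\sqrt k\ge c\max\big\{\sqrt k,\ (d/k)^{1/2-1/q}\big\}.$$

The right-hand side is smallest at $k=d^{(q-2)/(2q-2)}$. □

For symmetric vector norms, in contrast, ensembles lose only logarithmic factors.

**Corollary 3** *Let $\mathcal F$ be the class of linear predictors of dual norm at most $1$ on the unit ball of a norm on $\mathbb R^d$. If the norm is invariant under permutations and sign changes, then*

$$\kappa(\mathcal F)\le C\log^{5/2}(ed)\,\sup_n\sqrt n\,\mathfrak R_n^*(\mathcal F).$$

*Proof* Repeat Sect. 4.2 with diagonal matrices, taking signed coordinate vectors as singular vectors. For each $r$, the functions in (a) now form a bounded class with at most $2d$ members, so their cost is $O(\sqrt\ell)$. Thus (13) improves to $C\sqrt\ell\,\lambda_{r,s}\min\{1,\sqrt{r/s}\}$. For $s>r$, apply (9). For $s\le r$, use $\lambda_{r,s}\le1=\mathfrak R_1^*(\mathcal F)$. □

## 5 Relation to previous work and discussion

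A public-coin one-way protocol with $k$ bits of communication defines a base class of dimension $k$. Theorem 2 with $s=1$ therefore recovers the $\Omega(\sqrt d)$ communication bound mentioned in Sect. 1.1. It extends that bound from finite sets of messages to arbitrary VC classes. Allowing larger $s$ is what gives the correct exponent for every $q>2$. For symmetric vector norms, Andoni et al. (2023) obtained logarithmic communication bounds, of which Corollary 3 is an ensemble counterpart.

A rank-one predictor $u^\top Xv$ with unit vectors $u,v$ is the expectation of the symmetric dilation of $X$ in the state $(u,v)/\sqrt2$. Quantum states are learnable from a number of examples linear in the number of qubits (Aaronson 2007). By Corollary 1, a margin bound of the form (1) needs exponentially many, whichever binary base classes are used.

The derivative formula in Theorem 1 is a form of the Gaussian interpolation identity of Plackett (1954). The additional ingredient is the choice (3), which makes the direction $\Pi G_2$ in (6) independent of the measure under which the base class is covered.

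The results have three limitations.

- Our charges are distribution-free. We do not prove a lower bound for the distribution-dependent or empirical widths in Theorem 3 of Reeve et al. (2024).
- Some restriction on real-valued base classes, such as Definition 1, is necessary, since otherwise $\mathcal F$ could serve as its own base class. Binary base classes need no restriction.
- We rule out cheap ensembles with a margin. We do not claim that an algorithm which returns an expensive ensemble must generalise poorly.

## 6 Conclusions

With well-chosen base classes, element-wise ensemble complexity matches Rademacher width up to logarithms for every symmetric vector norm. For Schatten norms with $q>2$ it is larger by a power of the dimension, and we have determined that power. Heterogeneity gives a polynomial improvement over homogeneous ensembles when $2<q<\infty$, but no mixture of VC classes and kernels closes the remaining gap.

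## Appendix

*Proof of Lemma 2* Put $\beta:=\eta^2/K$ and $\Delta:=K^2/\eta^3\ge1$. The new seed $\omega$ consists of a uniform random variable and independent seeds $(\omega_{ij})_{i,j\ge1}$, where $\omega_{ij}$ is a seed for $\mathcal H_j$. Let $\mathcal S_\omega$ consist of all finite sums, including the empty sum, of the form

$$\beta\sum_i\varepsilon_i\theta_{j_i}g_i,\qquad\varepsilon_i\in\{-1,1\},\quad g_i\in(\mathcal H_{j_i})_{\omega_{ij_i}},\quad\sum_i\theta_{j_i}^2\le\Delta.$$

Let $\mathcal G$ consist of all functions $\mathbb E_\omega[g_\omega]_1$, where $g_\omega\in\mathcal S_\omega$ and the truncation precedes the expectation.

*Approximation.* Write $f=\sum_ta_th_t$ with $\sum_t|a_t|\theta_{j_t}\le K$. Use the uniform variable to generate independent Poisson variables $N_t$ with means $|a_t|/(\beta\theta_{j_t})$. List each term $t$ exactly $N_t$ times, with coefficient $\beta\theta_{j_t}\operatorname{sign}(a_t)$. If it occupies position $i$ in the list, replace $h_t$ by $(h_t)_{\omega_{ij_t}}$. Let $\tilde f$ be the sum of the list.

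For each $x$, the variable $\tilde f(x)$ has a compound Poisson law, with mean $f(x)$ and variance at most $\beta K=\eta^2$. Moreover,

$$\mathbb E\sum_tN_t\theta_{j_t}^2\le K/\beta=\eta\Delta.$$

Let $g_\omega:=\tilde f$ when $\sum_tN_t\theta_{j_t}^2\le\Delta$, and $g_\omega:=0$ otherwise. The second case has probability at most $\eta$. Since truncation is $1$-Lipschitz, the resulting member of $\mathcal G$ is within $2\eta$ of $[f]$ at every point.

*Dimension.* Fix $\omega$, a probability measure $Q$ and $\epsilon\in(0,1]$. Since $\theta_j^2\ge1+\log j$, the number of admissible sequences $(j_i,\varepsilon_i)$ is at most

$$e^{3\Delta}\sum_{l\ge0}\Big(2\sum_je^{-3\theta_j^2}\Big)^l\le2e^{3\Delta}.$$

Fix one such sequence. Write $g_i=g_i'+g_i''$, where $g_i'$ belongs to a minimal $\epsilon$-net of the relevant class and $\|g_i''\|_{L_2(Q)}\le\epsilon$. There are at most $(e/\epsilon)^\Delta$ choices of $(g_i')$.

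For $\delta\le\epsilon$, the possible remainders $g_i''$ have $\delta$-entropy at most $2k_{j_i}\log(e/\delta)$. By Dudley's bound, their Gaussian width in $L_2(Q)$ is at most $C\epsilon\,\theta_{j_i}\sqrt{\log(e/\epsilon)}$. Gaussian width is additive over Minkowski sums, so the functions $\beta\sum_i\varepsilon_i\theta_{j_i}g_i''$ form a set of width at most $C\beta\Delta\epsilon\sqrt{\log(e/\epsilon)}$. By Sudakov's inequality, its $\epsilon$-entropy is at most

$$C\beta^2\Delta^2\log(e/\epsilon)=C\eta\Delta\log(e/\epsilon).$$

Combining the three counts gives $\log N(\mathcal S_\omega,L_2(Q),2\epsilon)\le C\Delta\log(e/\epsilon)$. Truncation does not increase covering numbers, so $\mathcal G$ has dimension $C\Delta$. □
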